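# Resolvents of mixed equilibrium problems on convex sets with interior: affine kernels, cross products and Lie brackets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative schemes of Ceng and Yao (J. Comput. Appl. Math. 214(1):186-201, 2008) and Kim (Fixed Point Theory Appl. 2012:185, 2012) for mixed equilibrium problems rest on an auxiliary problem built from a skew Lipschitz mapping $\eta$ and an $\eta$-strongly convex function $K$. We ask for which pairs $(K,\eta)$ this problem can always be solved. We work on a closed convex set with nonempty interior, under the continuity hypotheses of those papers, which turn out to force finite dimension. We prove that the auxiliary problem is solvable for all data if and only if $\eta$ is affine in its first variable. In that case $K$ is strongly convex and $\eta(x,y)=x-y+\omega(x,y)$, where the vector fields $\omega(x,\cdot)$ are infinitesimal symmetries of $K$. When $K$ attains its minimum at an interior point, we list all possible $\omega$: they are direct sums of generalized cross products and brackets of compact simple Lie algebras. Finally, for a solvable pair, iteration of the resolvent converges for every consistent monotone problem if and only if $\omega=0$.

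**MSC:** 47H05; 47J20; 47J25; 90C33; 26B25; 17B20

**Keywords:** mixed equilibrium problem; auxiliary problem; $\eta$-strongly convex function; resolvent; compact Lie algebra

## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$. Given a convex function $\varphi:C\to\mathbb R$ and a monotone bifunction $\theta:C\times C\to\mathbb R$, the mixed equilibrium problem asks for $p\in C$ with

$$\theta(p,z)+\varphi(z)-\varphi(p)\ge 0,\quad\forall z\in C.$$

We write $\Omega$ for its solution set.

In 1988, Cohen [1] applied his auxiliary problem principle to variational inequalities. It replaces the given problem by a sequence of problems regularized by a strongly convex function $K$. In 2001, Ansari and Yao [2] adapted the principle to variational-like inequalities, in which the difference $x-y$ is replaced by a mapping $\eta(x,y)$, called the *kernel*.

In 2008, Ceng and Yao [3] brought this device to mixed equilibrium problems. For $x\in C$ and $r>0$, their auxiliary problem $MEP(x,r)$ is to find $y\in C$ such that

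$$\theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\bigl\langle K'(y)-K'(x),\eta(z,y)\bigr\rangle\ge0,\quad\forall z\in C.\tag{1.1}$$

Its solution defines the *resolvent* $S_rx=y$. Their existence lemma assumes, among other things, that $\eta$ is skew, Lipschitz and *affine in its first variable*, and that $K$ is $\eta$-strongly convex. The resolvent has since been a component of many algorithms; see, for example, [4].

In 2012, Kim [5] combined $S_r$ with $W$-mappings and means on an amenable semigroup. The existence lemma appears there [5, Lemma 2.6] without the affinity hypothesis, and the example that accompanies it is $K(x)=\frac12\|x\|^2$, $\eta(x,y)=x-y$. This raises the following question.

**Question** For which pairs $(K,\eta)$ does the resolvent always exist? In particular, can affinity be omitted, and can $\eta(x,y)$ be anything other than $x-y$?

In this paper we study this question for sets $C$ with nonempty interior. Theorem 3.1 shows that affinity is necessary as well as sufficient, and reduces the choice of $\eta$ to a linear equation. This equation can have nontrivial solutions. On the unit ball of $\mathbb R^3$ one may take

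$$K(x)=\tfrac12\|x\|^2,\qquad \eta(x,y)=x-y+x\times y,$$

and on a suitable set of positive definite matrices one may take

$$K(X)=\operatorname{tr}(X\log X),\qquad \eta(X,Y)=X-Y+i(XY-YX).$$

Theorem 3.2 shows that, when $K$ has an interior minimizer, every solution is assembled from blocks of these two kinds. Theorem 3.3 shows that $x-y$ is the only kernel of a solvable pair for which the iteration $x_{n+1}=S_rx_n$ converges on all consistent monotone problems.

The sufficiency of affinity is essentially the lemma of Ceng and Yao [3]. Zălinescu [6] has shown that several sets of conditions imposed on $\eta$ in the invexity literature are more restrictive than they appear, and Nishioka [7] constructs explicit kernels for invex functions. We know of no earlier necessary condition for the solvability of (1.1), and of no classification of its kernels. The algebraic input to Theorem 3.2 is the skew-torsion holonomy theorem of Olmos and Reggiani [8] and Nagy [9]. The positive half of Theorem 3.3 is the known convergence of the Bregman proximal point method [10, 11]. For the negative half we prescribe an orbit on a regular polygon and then interpolate, an idea used for the heavy-ball method in [12].

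## 2 Preliminaries

From now on, $C$ is a closed convex subset of $H$ with $\operatorname{int}C\neq\emptyset$, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The bifunction $\theta$ is subject to the usual conditions:

(E1) $\theta(x,x)=0$ for $x\in C$;

(E2) $\theta(x,y)+\theta(y,x)\le0$ for $x,y\in C$;

(E3) $\limsup_{t\downarrow0}\theta(x+t(z-x),y)\le\theta(x,y)$ for $x,y,z\in C$;

(E4) $\theta(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

The next definition collects the hypotheses on $K$ and $\eta$ made in [5, Lemma 2.6].

**Definition 2.1** Let $K:C\to\mathbb R$ be Fréchet differentiable and let $\eta:C\times C\to H$. The pair $(K,\eta)$ is *admissible* if there are $\lambda,\sigma>0$ such that, for all $x,y\in C$:

(A1) $\eta(x,y)+\eta(y,x)=0$, $\|\eta(x,y)\|\le\lambda\|x-y\|$, and $\eta(x,\cdot)$ is sequentially weak-to-weak continuous;

(A2) $K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\sigma2\|x-y\|^2$, and $K'$ is sequentially weak-to-strong continuous.

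An admissible pair is *solvable* if (1.1) has a solution for all $\theta$ and $\varphi$ as above, all $x\in C$ and all $r>0$.

**Definition 2.2** Suppose that $\dim H<\infty$. We denote by $\mathcal W(K)$ the vector space of mappings $\omega:H\times H\to H$ that are affine in each variable and satisfy

$$\omega(x,y)=-\omega(y,x)\quad(x,y\in H),\qquad \bigl\langle K'(y),\omega(x,y)\bigr\rangle=0\quad(x\in H,\ y\in C).\tag{2.1}$$

Since $\omega(y,y)=0$, we can write

$$\omega(x,y)=A_y(x-y),\tag{2.2}$$

where $A_y$ is a linear operator that depends affinely on $y$.

We use Brouwer's invariance of domain theorem, the surjectivity of strongly monotone Lipschitz mappings of $H$, and the following results.

**Lemma 2.1** ([13, 14]) *If $G:C\times C\to\mathbb R$ satisfies* (E1)-(E4) *and $u\in H$, then some $y\in C$ satisfies $G(y,z)+\langle y-u,z-y\rangle\ge0$ for all $z\in C$.*

**Lemma 2.2** (Alexandrov; see [15, Theorem 13.51]) *The gradient of a differentiable convex function on an open convex subset of a Euclidean space is differentiable almost everywhere, with symmetric derivative.*

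**Lemma 2.3** (Kirszbraun [16]) *A Lipschitz mapping from a subset of a Euclidean space into that space extends to the whole space with the same Lipschitz constant.*

Let $V$ be a Euclidean space with inner product $(\cdot|\cdot)$, and let $\mathfrak{so}(V)$ be the Lie algebra of its skew-adjoint operators. We call a bilinear mapping $\omega:V\times V\to V$ an *alternating product* if the trilinear form $(\omega(u,v)|w)$ is alternating. These generalized cross products form a space of dimension $\binom{\dim V}{3}$. In dimension three they are the multiples of $u\times v$.

**Lemma 2.4** (Skew-torsion holonomy theorem [8, 9]) *Let $\mathfrak g\neq\mathfrak{so}(V)$ be a Lie subalgebra of $\mathfrak{so}(V)$ acting irreducibly on $V$. Let $\omega\ne0$ be an alternating product such that $\omega(u,\cdot)\in\mathfrak g$ for all $u\in V$. Then $\omega$ is the bracket of a compact simple Lie algebra of rank at least two on $V$. Every alternating product $\omega'$ with $\omega'(u,\cdot)\in\mathfrak g$ for all $u\in V$ is a real multiple of $\omega$.*

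## 3 Main results: existence, classification and convergence

We first state the three theorems. Their proofs are divided into a series of lemmas.

**Theorem 3.1** *Let $\operatorname{int}C\ne\emptyset$ and let $(K,\eta)$ be admissible. Then $\dim H<\infty$, and the following are equivalent:*

(1) *$(K,\eta)$ is solvable;*

(2) *$MEP(x,1)$ has a solution for $\theta=0$, every linear $\varphi$ and every $x\in C$;*

(3) *$\eta$ is affine in its first variable;*

(4) *$K$ is strongly convex with constant $\sigma$, and $\eta(x,y)=x-y+\omega(x,y)$ for some $\omega\in\mathcal W(K)$.*

*When they hold, the solution of* (1.1) *is unique.*

*Conversely, let $\dim H<\infty$, let $K$ be continuously differentiable and strongly convex on $C$, and let $\omega\in\mathcal W(K)$. Then $K$ and $\eta(x,y)=x-y+\omega(x,y)$ form a solvable admissible pair if and only if $\sup_{y\in C}\|A_y\|<\infty$. This is automatic when $C$ is bounded.*

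To describe $\mathcal W(K)$, we introduce the space of infinitesimal linear symmetries of $K$,

$$\mathfrak k=\bigl\{X:H\to H\text{ linear}:\ \langle K'(y),Xy\rangle=0,\ \forall y\in C\bigr\}.$$

An operator on a summand of an orthogonal decomposition is extended by zero on the other summands.

**Theorem 3.2** *Let $\dim H<\infty$, and let $K$ be continuously differentiable and strongly convex on $C$. Suppose that $K$ attains its minimum at an interior point of $C$, and take this point as the origin. Then there are an inner product $(\cdot|\cdot)$ on $H$ and a $(\cdot|\cdot)$-orthogonal decomposition*

$$H=H_0\oplus H_1\oplus\cdots\oplus H_m,\quad m\ge0,$$

*in which each $H_i$ with $i\ge1$ is assigned one of two types:*

(R) *$\dim H_i\ge3$ and $\mathfrak{so}(H_i)\subset\mathfrak k$;*

(L) *$H_i$ is a compact simple Lie algebra of rank at least two, its bracket is an alternating product, and $\operatorname{ad}H_i\subset\mathfrak k$.*

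*The space $\mathcal W(K)$ consists exactly of the mappings*

$$\omega(x,y)=\sum_{i=1}^m\omega_i(x_i,y_i),\tag{3.1}$$

*where $x_i,y_i$ are the components of $x,y$ in $H_i$. For type* (R), *$\omega_i$ is an arbitrary alternating product on $H_i$. For type* (L), *it is an arbitrary real multiple of the bracket.*

Thus $K$ is radial in each block of type (R), and invariant under the adjoint action in each block of type (L), along orbits that remain in $C$.

**Theorem 3.3** *Let $\operatorname{int}C\neq\emptyset$, let $(K,\eta)$ be a solvable admissible pair, and fix $r>0$. The following are equivalent:*

(1) *for all $\theta,\varphi$ with $\Omega\ne\emptyset$ and all $x_0\in C$, the sequence $x_{n+1}=S_rx_n$ converges to a point of $\Omega$;*

(2) *$\eta(x,y)=x-y$ for all $x,y\in C$.*

*If* (2) *fails, there is a strongly monotone Lipschitz mapping $F:H\to H$ such that, for $\theta(y,z)=\langle F(y),z-y\rangle$ and $\varphi=0$, the set $\Omega$ is a singleton and $S_r$ has a nonconstant periodic orbit.*

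In Lemmas 3.1-3.5, the pair $(K,\eta)$ is admissible and the numbers (1)-(4) refer to Theorem 3.1.

**Lemma 3.1** *For all $x,y\in C$,*

$$\bigl\langle K'(x)-K'(y),\eta(x,y)\bigr\rangle\ge\sigma\|x-y\|^2.\tag{3.2}$$

*Moreover, $\dim H<\infty$, and $K'(C)$ is a neighborhood of $K'(y)$ for every $y\in\operatorname{int}C$.*

*Proof* Adding the inequalities (A2) for $(x,y)$ and $(y,x)$, and using skewness, gives (3.2); cf. [3]. By (A1), it follows that

$$\|K'(x)-K'(y)\|\ge\frac\sigma\lambda\|x-y\|.\tag{3.3}$$

Let the closed ball with center $y$ and radius $\rho>0$ lie in $C$. If $\{e_n\}$ were an infinite orthonormal sequence, then $y+\rho e_n\rightharpoonup y$, and hence $K'(y+\rho e_n)\to K'(y)$. This contradicts (3.3), so $\dim H<\infty$.

The mapping $K'$ is continuous, and it is injective by (3.3). The last assertion follows from invariance of domain. □

**Lemma 3.2** *Assume* (2). *For all $x,y\in C$ there is $a\in H$ such that*

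$$\bigl\langle K'(y)-K'(x),\eta(z,y)\bigr\rangle\ge\langle a,z-y\rangle,\quad\forall z\in C.\tag{3.4}$$

*Proof* Fix $x\in C$. For each $a\in H$, condition (2) with $\varphi=-\langle a,\cdot\rangle$ provides a point $y\in C$ satisfying (3.4). Suppose that $(a,y)$ and $(a',y')$ both satisfy (3.4). Test the first inequality with $z=y'$ and the second with $z=y$, and add. By (3.2),

$$\sigma\|y-y'\|^2\le\langle a-a',y-y'\rangle.$$

Therefore $a$ determines $y$, and the resulting mapping $R:H\to C$ is monotone and Lipschitz. We must show that $R$ is onto $C$.

Let $y\in C$ and $\varepsilon>0$. Since $R+\varepsilon I$ is onto $H$, there is $a_\varepsilon$ with $R(a_\varepsilon)+\varepsilon a_\varepsilon=y$. Put $y_\varepsilon=R(a_\varepsilon)$, and test (3.4) for $(a_\varepsilon,y_\varepsilon)$ with $z=y$. Using (3.2) and (A1), we obtain

$$\begin{aligned}
\varepsilon\|a_\varepsilon\|^2=\langle a_\varepsilon,y-y_\varepsilon\rangle
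&\le\bigl\langle K'(y_\varepsilon)-K'(x),\eta(y,y_\varepsilon)\bigr\rangle\\
&\le\bigl\langle K'(y)-K'(x),\eta(y,y_\varepsilon)\bigr\rangle\\
&\le\lambda\|K'(y)-K'(x)\|\,\varepsilon\|a_\varepsilon\|.
\end{aligned}$$

So $\{a_\varepsilon\}$ is bounded. Any cluster point $a$ as $\varepsilon\downarrow0$ satisfies $R(a)=y$. □

**Lemma 3.3** (2) *implies* (3).

*Proof* Fix $y\in\operatorname{int}C$. Let $V$ be the set of those $v\in H$ for which some $a_v\in H$ satisfies

$$\langle v,\eta(z,y)\rangle\ge\langle a_v,z-y\rangle,\quad\forall z\in C.\tag{3.5}$$

The set $V$ is closed under multiplication by positive scalars. By Lemma 3.2 it contains $K'(y)-K'(C)$, which is a neighborhood of $0$ by Lemma 3.1. Hence $V=H$.

Adding (3.5) for $v$ and $-v$ gives $\langle a_v+a_{-v},z-y\rangle\le0$ for all $z\in C$. As $y$ is interior, $a_{-v}=-a_v$, and so (3.5) is an equality. Since $v$ is arbitrary, $\eta(\cdot,y)$ is affine on $C$.

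Every point of $C$ is a limit of interior points, and $\eta$ is continuous in its second variable. Thus $\eta(\cdot,y)$ is affine for every $y\in C$. □

**Lemma 3.4** (3) *implies* (4).

*Proof* By skewness, $\eta$ is affine in each variable. Choose an affine basis $c_0,\dots,c_d$ of $H$ in $C$, with barycentric coordinates $b_0,\dots,b_d$. Then

$$\eta(x,y)=\sum_{j,k}b_j(x)b_k(y)\eta(c_j,c_k),\quad x,y\in C.$$

This formula extends $\eta$ to a skew mapping on $H\times H$ that is affine in each variable. Put $\omega(x,y)=\eta(x,y)-(x-y)$.

Let $y\in\operatorname{int}C$. By (A2), the function $z\mapsto K(z)-\langle K'(y),\eta(z,y)\rangle$ attains its minimum over $C$ at $y$. Hence the affine function $z\mapsto\langle K'(y),\eta(z,y)\rangle$ has gradient $K'(y)$. It also vanishes at $y$, so

$$\bigl\langle K'(y),\eta(z,y)\bigr\rangle=\bigl\langle K'(y),z-y\bigr\rangle,\quad\forall z\in H.\tag{3.6}$$

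By continuity, (3.6) holds for all $y\in C$. It says that $\omega\in\mathcal W(K)$, and it turns the inequality in (A2) into ordinary strong convexity. □

**Lemma 3.5** (4) *implies* (1), *and the solution of* (1.1) *is then unique.*

*Proof* Let $G(y,z)$ be the left-hand side of (1.1). It satisfies (E1). It satisfies (E3), because $-\varphi$ is upper semicontinuous and the last term of (1.1) is continuous. It satisfies (E4), because $\eta(\cdot,y)$ is affine. By (3.2),

$$G(y,z)+G(z,y)\le-\frac\sigma r\|y-z\|^2,$$

which gives both (E2) and uniqueness.

For $u\in H$, let $Ju$ be a point given by Lemma 2.1. Testing the inequalities for $Ju$ and $Ju'$ against each other, we get

$$\Bigl(1+\frac\sigma r\Bigr)\|Ju-Ju'\|^2\le\langle u-u',Ju-Ju'\rangle.$$

Thus $J$ is a strict contraction. Its fixed point $y$ satisfies $G(y,z)\ge0$ for all $z\in C$. □

*Proof of Theorem 3.1* Clearly (1) implies (2). Lemmas 3.1 and 3.3-3.5 give the rest of the first part.

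For the converse, (2.1) and strong convexity give (A2). The mapping $\eta(x,y)=(I+A_y)(x-y)$ is skew and continuous, and it satisfies the Lipschitz bound in (A1) if $A_y$ is bounded on $C$. On the other hand, that bound implies $\|I+A_y\|\le\lambda$ for $y\in\operatorname{int}C$, and hence for $y\in C$. When the pair is admissible, it is solvable by Lemma 3.5. □

In the next two lemmas we assume the hypotheses of Theorem 3.2. For $c\ge0$, put

$$D_c=\{y\in C:K(y)\le K(0)+c\}.$$

By strong convexity, $D_0=\{0\}$, and for small $c>0$ the set $D_c$ is a compact neighborhood of $0$ contained in $\operatorname{int}C$.

**Lemma 3.6** *The space $\mathfrak k$ is a Lie algebra. There is an inner product $(\cdot|\cdot)$ on $H$ for which every element of $\mathfrak k$ is skew-adjoint.*

*Proof* To a linear operator $X$ associate the differential operator $\partial_Xg(y)=\langle g'(y),Xy\rangle$. We have $\partial_X\partial_Y-\partial_Y\partial_X=\partial_{YX-XY}$ on distributions. If $X,Y\in\mathfrak k$, then $\partial_{YX-XY}K=0$ on $\operatorname{int}C$ as a distribution. Since $K'$ is continuous, this holds pointwise on $C$. Thus $\mathfrak k$ is a Lie algebra.

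Let $Z$ be an affine vector field with $\langle K'(y),Z(y)\rangle=0$ on $C$, and let $D_c\subset\operatorname{int}C$. The function $K$ is constant along a trajectory of $Z$ as long as the trajectory stays in $\operatorname{int}C$. So the set of times at which a trajectory lies in $D_c$ is both open and closed. Consequently,

$$D_c\text{ is invariant under the flow of }Z.\tag{3.7}$$

Fix a small $c>0$, and define a positive definite operator $Q$ by

$$\langle Qu,v\rangle=\int_{D_c}\langle y,u\rangle\langle y,v\rangle\,dy.$$

For $X\in\mathfrak k$, (3.7) gives $e^{tX}D_c=D_c$, and therefore $|\det e^{tX}|=1$. A change of variables yields $e^{tX}Qe^{tX^*}=Q$. Differentiating at $t=0$, we get $Q^{-1}X+X^*Q^{-1}=0$. We may take $(u|v)=\langle Q^{-1}u,v\rangle$. □

**Lemma 3.7** *The space $\mathcal W(K)$ consists exactly of the alternating products $\omega$ on $(H,(\cdot|\cdot))$ such that $\omega(x,\cdot)\in\mathfrak k$ for all $x\in H$.*

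*Proof* Such products clearly belong to $\mathcal W(K)$. Conversely, let $\omega\in\mathcal W(K)$ and $x\in H$. Applying (3.7) to $Z=\omega(x,\cdot)$ and $D_0=\{0\}$, we find that $\omega(x,0)=0$. Hence $\omega(x,\cdot)$ is linear and belongs to $\mathfrak k$, and $\omega$ is bilinear by skewness.

The form $(\omega(x,y)|w)$ is skew in $(x,y)$ by (2.1), and skew in $(y,w)$ by Lemma 3.6. It is therefore alternating. □

*Proof of Theorem 3.2* By Lemma 3.6, $H$ is an orthogonal sum $V_1\oplus\cdots\oplus V_l$ of irreducible $\mathfrak k$-invariant subspaces.

(I) We show that $\mathcal W(K)$ splits along this sum. Let $\omega\in\mathcal W(K)$, $u\in V_j$ and $v\in V_k$. By Lemma 3.7, we have $\omega(u,v)\in V_k$, and also $\omega(u,v)=-\omega(v,u)\in V_j$. Hence $\omega(u,v)=0$ if $j\ne k$.

Writing $x_j$ for the component of $x$ in $V_j$, we get

$$\omega=\sum_j\omega_j,\qquad\omega_j(x,y)=\omega(x_j,y_j)=\omega(x_j,y).$$

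In particular, $\omega_j(x,\cdot)=\omega(x_j,\cdot)\in\mathfrak k$, so $\omega_j\in\mathcal W(K)$. It follows that $\mathcal W(K)=\bigoplus_j\mathcal W_j$, where $\mathcal W_j$ is the space of alternating products on $V_j$ whose operators $\omega(u,\cdot)$, extended by zero, lie in $\mathfrak k$.

Let $H_0$ be the sum of those $V_j$ for which $\mathcal W_j=\{0\}$, and let $H_1,\dots,H_m$ be the others. Fix one of the latter, say $V=V_j$, and choose $0\neq\omega\in\mathcal W_j$. Then $\dim V\ge3$. Put

$$\mathfrak g=\{X|_V:X\in\mathfrak k\},\qquad \mathfrak a=\{X|_V:X\in\mathfrak k,\ X|_{V^\perp}=0\}.$$

The Lie algebra $\mathfrak g\subset\mathfrak{so}(V)$ acts irreducibly on $V$. The subspace $\mathfrak a$ is an ideal of $\mathfrak g$, and it contains $\omega(u,\cdot)$ for every $u\in V$.

(II) Suppose that $\mathfrak g=\mathfrak{so}(V)$. If $\dim V\neq4$, then $\mathfrak g$ is simple, so $\mathfrak a=\mathfrak g$.

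If $\dim V=4$, then $\mathfrak g$ has two proper nonzero ideals, and their nonzero elements are multiples of orthogonal complex structures, hence invertible. But $\mathfrak a$ contains a nonzero operator $\omega(u,\cdot)$, which annihilates $u$. So again $\mathfrak a=\mathfrak g$.

Thus $V$ is of type (R), and $\mathcal W_j$ contains every alternating product on $V$.

(III) Suppose that $\mathfrak g\ne\mathfrak{so}(V)$. By Lemma 2.4, $\omega$ is the bracket of a compact simple Lie algebra of rank at least two, and $\mathcal W_j=\mathbb R\omega$. Since $\operatorname{ad}u=\omega(u,\cdot)\in\mathfrak k$ for all $u\in V$, the block $V$ is of type (L).

Steps (I)-(III) give (3.1). □

We turn to Theorem 3.3. In the next two lemmas, $(K,\eta)$ is a solvable admissible pair, and $\omega$ and $A_y$ are given by Theorem 3.1 and (2.2). No minimizer of $K$ is required.

**Lemma 3.8** *For almost every $p\in\operatorname{int}C$, the derivative $K''(p)$ exists and is symmetric and positive definite, and*

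$$A_p^*K'(p)=0,\qquad\bigl\langle K''(p)h,A_ph\bigr\rangle=0,\quad\forall h\in H.$$

*Proof* The first assertion follows from Lemma 2.2 and strong convexity. The first identity is (2.1) at $y=p$.

For small $t$, apply (2.1) with $x=p$ and $y=p+th$. Since $\omega(p,p+th)=-tA_ph$, we obtain $\langle K'(p+th),A_ph\rangle=0$ for $t\neq0$. Subtract $\langle K'(p),A_ph\rangle=0$, divide by $t$, and let $t\to0$. □

**Lemma 3.9** *If $\omega\ne0$, then for every $r>0$ there is a mapping $F$ with the properties stated in Theorem* 3.3.

*Proof* The affine mapping $y\mapsto A_y$ is not identically zero, so it vanishes only on a null set. Choose $p$ as in Lemma 3.8 with $A_p\neq0$.

The operator $A_p$ is skew-adjoint for the inner product $\langle K''(p)u,v\rangle$. It therefore has an invariant plane $\Pi$ that can be identified with $\mathbb C$ in such a way that

$$\bigl\langle K''(p)u,v\bigr\rangle=\operatorname{Re}(u\bar v),\qquad A_pu=isu,\quad u,v\in\Pi,$$

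where $s>0$. Choose $N\ge3$ so large that

$$\delta:=s\sin\frac{2\pi}N-\Bigl(1-\cos\frac{2\pi}N\Bigr)>0.$$

Put $\zeta=e^{-2\pi i/N}$ and $\kappa=-(1-\bar\zeta)(1-is)$. Then $\operatorname{Re}\kappa=\delta$.

For small $\rho>0$ and $k\in\mathbb Z/N\mathbb Z$, define

$$x_k=p+\rho\zeta^k\in C,\qquad f_k=-\frac1r(I+A_{x_k})^*\bigl(K'(x_k)-K'(x_{k-1})\bigr).$$

Since $\eta(z,x_k)=(I+A_{x_k})(z-x_k)$, we have

$$\langle f_k,z-x_k\rangle+\frac1r\bigl\langle K'(x_k)-K'(x_{k-1}),\eta(z,x_k)\bigr\rangle=0,\quad\forall z\in C.\tag{3.8}$$

Now $x_k-x_{k-1}=\rho(1-\bar\zeta)\zeta^k$, the mapping $K'$ is differentiable at $p$, and $A_{x_k}\to A_p$ as $\rho\to0$. Hence, for each $h\in\Pi$,

$$\langle f_k,h\rangle=\frac\rho r\operatorname{Re}\bigl(\kappa\zeta^k\bar h\bigr)+o(\rho).$$

It follows that

$$\langle f_k-f_j,x_k-x_j\rangle=\frac{\rho^2\delta}{r}|\zeta^k-\zeta^j|^2+o(\rho^2),\qquad
\langle f_k,x_k-p\rangle=\frac{\rho^2\delta}r+o(\rho^2).$$

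Fix $\rho$ so small that all these quantities, for $j\ne k$, are positive. The assignments $F(x_k)=f_k$ and $F(p)=0$ then define a strictly monotone mapping on a finite set.

For small $\varepsilon>0$, the mapping $I-\varepsilon F$ is a strict contraction on this finite set. By Lemma 2.3 it extends to a strict contraction $T$ of $H$. Thus $F=(I-T)/\varepsilon$ is a strongly monotone Lipschitz extension to $H$.

The bifunction $\theta(y,z)=\langle F(y),z-y\rangle$ satisfies (E1)-(E4), and for $\varphi=0$ we have $\Omega=\{p\}$. By (3.8) and the uniqueness in Theorem 3.1, $S_rx_{k-1}=x_k$ for every $k$. □

*Proof of Theorem 3.3* In view of Lemma 3.9, it remains to show that (2) implies (1). We include the standard argument; cf. [10, 11]. Put

$$G(y,z)=\theta(y,z)+\varphi(z)-\varphi(y),\qquad \Delta(u,v)=K(u)-K(v)-\langle K'(v),u-v\rangle.$$

Then $G$ satisfies (E1)-(E4), and $\Delta(u,v)\ge\frac\sigma2\|u-v\|^2$. From (1.1) and (E2), for all $z\in C$,

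$$\begin{aligned}
rG(z,x_{n+1})&\le\bigl\langle K'(x_{n+1})-K'(x_n),z-x_{n+1}\bigr\rangle\\
&=\Delta(z,x_n)-\Delta(z,x_{n+1})-\Delta(x_{n+1},x_n).
\end{aligned}\tag{3.9}$$

For $z\in\Omega$ the left-hand side is nonnegative. Hence $\Delta(z,x_n)$ is nonincreasing, $\{x_n\}$ is bounded, and $x_{n+1}-x_n\to0$.

Let $\bar x$ be a cluster point of $\{x_n\}$. By the first line of (3.9), the continuity of $K'$ and (E4), we have $G(z,\bar x)\le0$ for all $z\in C$. With $z_t=\bar x+t(z-\bar x)$ and $0<t<1$, this gives

$$0=G(z_t,z_t)\le tG(z_t,z)+(1-t)G(z_t,\bar x)\le tG(z_t,z).$$

By (E3), $\bar x\in\Omega$. The nonincreasing sequence $\Delta(\bar x,x_n)$ tends to $0$ along a subsequence, so $x_n\to\bar x$. □

**Corollary 3.1** *Let $\operatorname{int}C\ne\emptyset$ and let $(K,\eta)$ be admissible. Suppose that $\dim H\le2$, or that the recession cone of $C$ spans $H$. Then $(K,\eta)$ is solvable if and only if $\eta(x,y)=x-y$. This applies in particular when $C=H$ or $C$ is a cone.*

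*Proof* Sufficiency follows from Theorem 3.1. For necessity, first let $\dim H\le2$. By (3.3), $K'$ vanishes at no more than one point. So, by Lemma 3.8, for almost every $p\in C$ the operator $A_p$ is singular and is skew-adjoint for some inner product. In dimension at most two this forces $A_p=0$. Hence $\omega=0$.

In the second case, the affine mapping $y\mapsto A_y$ is bounded on $C$. It is therefore constant in every recession direction, and hence constant on $H$. Its value $A$ satisfies $A^*K'(y)=0$ on $C$. Since $K'(C)$ has interior points, $A=0$. □

**Corollary 3.2** *Under the hypotheses of Theorem* 3.2, *let $C$ be bounded. The kernels $\eta$ for which $(K,\eta)$ is a solvable admissible pair form an affine space of dimension*

$$\sum_{H_i\text{ of type (R)}}\binom{\dim H_i}{3}+\#\{i:H_i\text{ is of type (L)}\}.$$

*Proof* Combine Theorems 3.1 and 3.2. □

The kernels with $\omega\neq0$ can still be used for convex minimization.

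**Corollary 3.3** *Let $\operatorname{int}C\ne\emptyset$, let $(K,\eta)$ be a solvable admissible pair, let $\theta=0$, and let $\Omega$ be nonempty and bounded. Then every sequence $x_{n+1}=S_rx_n$ satisfies $d(x_n,\Omega)\to0$.*

*Proof* Taking $z=x_n$ in (1.1) and using (3.2), we get

$$\varphi(x_{n+1})+\frac\sigma r\|x_{n+1}-x_n\|^2\le\varphi(x_n).$$

The sublevel sets of $\varphi$ are compact, since $\dim H<\infty$ and $\Omega$ is nonempty and bounded. So $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$. For $z\in C$, (1.1) also gives

$$\varphi(x_{n+1})-\varphi(z)\le\frac\lambda r\|K'(x_{n+1})-K'(x_n)\|\,\|z-x_{n+1}\|\to0.$$

Thus every cluster point minimizes $\varphi$. □

**Example 3.1** (An admissible pair that is not solvable) Let $C=[1,2]^2$ and $K(x)=x_1x_2$. With $w=(x+y)/2$ and $d=y-x$, define

$$\eta(y,x)=\Bigl(\frac{w_1}{w_2}d_2,\ \frac{w_2}{w_1}d_1\Bigr).$$

This kernel is skew and continuous, and (A1) holds with $\lambda=2$. Since $K(y)-K(x)=\langle K'(w),\eta(y,x)\rangle$, we have

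$$K(y)-K(x)-\bigl\langle K'(x),\eta(y,x)\bigr\rangle=\frac12\Bigl(\frac{w_1}{w_2}d_2^2+\frac{w_2}{w_1}d_1^2\Bigr)\ge\frac14\|d\|^2.$$

The pair is therefore admissible. As $K$ is not convex, Theorem 3.1 shows that $MEP(x,1)$ has no solution for $\theta=0$, some linear $\varphi$ and some $x\in C$. The coercivity condition of [5, Lemma 2.6] is vacuous because $C$ is bounded. Thus that lemma needs the affinity hypothesis of [3].

**Remark 3.1** The resolvent used in [5, Theorem 3.1] does exist. That theorem assumes in addition that $K'$ is $\nu$-Lipschitz with $\sigma\ge\lambda\nu$. Then

$$\sigma\|x-y\|^2\le\bigl\langle K'(x)-K'(y),\eta(x,y)\bigr\rangle\le\lambda\nu\|x-y\|^2$$

is a chain of equalities. Hence $\|K'(x)-K'(y)\|=\nu\|x-y\|$ and $\eta(x,y)=\frac\lambda\nu(K'(x)-K'(y))$. By polarization, the last term of (1.1) equals $\frac\sigma r\langle y-x,z-y\rangle$, so $S_r$ is the ordinary resolvent with parameter $r/\sigma$.

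**Example 3.2** (Type (R)) Let $C$ be the unit ball of $\mathbb R^n$ and $K(x)=\frac12\|x\|^2$. Here $\mathfrak k=\mathfrak{so}(\mathbb R^n)$. By Theorem 3.1 and Lemma 3.7, the kernels of solvable pairs are exactly $x-y+\omega(x,y)$ with $\omega$ an alternating product. For $n=3$ they are $x-y+t\,x\times y$, $t\in\mathbb R$.

**Example 3.3** (Type (L)) Let $H$ be the space of Hermitian $n\times n$ matrices, $n\ge3$, with the trace inner product. Put

$$C=\{X:\tfrac14I\le X\le I\},\qquad K(X)=\operatorname{tr}(X\log X).$$

The function $K$ is strongly convex on $C$, with interior minimizer $O=e^{-1}I$. Since $K'(Y)=\log Y+I$ commutes with $Y$, the bracket $\omega(X,Y)=i(XY-YX)$ belongs to $\mathcal W(K)$. It makes $H$ a copy of $\mathfrak u(n)$.

By (3.1), the summands in Theorem 3.2 are ideals for this bracket, so one of them contains all traceless matrices. For traceless $Z$,

$$K(O+Z)-K(O-Z)=-\frac{e^2}{3}\operatorname{tr}Z^3+o(\|Z\|^3),$$

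which does not vanish identically near $Z=0$. That summand is therefore not of type (R). It is of type (L), hence equal to $\mathfrak{su}(n)$, and its complement is one-dimensional. The kernels of solvable pairs are exactly

$$\eta(X,Y)=X-Y+it(XY-YX),\quad t\in\mathbb R.$$

**Example 3.4** (The interior minimizer is needed in Theorem 3.2) Let $C$ be a closed ball inside the open cone $\{y\in\mathbb R^3:y_1>(y_2^2+y_3^2)^{1/2}\}$. Put

$$E=\operatorname{diag}(1,-1,-1),\qquad K(y)=-\log\langle Ey,y\rangle,\qquad\omega(x,y)=E(x\times y).$$

The function $K$ is strongly convex on $C$, and $K'(y)$ is a multiple of $Ey$. Hence $\omega\in\mathcal W(K)$, and we obtain a solvable pair.

The operator $\omega(e_2,\cdot)$ fixes $e_1+e_3$, so it is not skew-adjoint for any inner product. Thus $\omega$ is not of the form (3.1) for any choice of origin. Theorems 3.1 and 3.3 cover this example, but we have not obtained an explicit list of the spaces $\mathcal W(K)$ for functions without an interior minimizer.
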